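# Recoverable Quasi-Deterministic Dec-POMDPs in the Long Run: PSPACE-Complete with Independent Sensors, Undecidable with Correlated Ones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study decentralized POMDPs with deterministic transitions and noisy observations under the long-run average reward. We assume that the dynamics are *recoverable*, which covers permutation dynamics and systems that can be reset. Suppose that the agents' observations are independent given the state and the joint action. Then the optimal value is the best cycle mean of an explicit finite graph, some policy attains it, and comparing it with a threshold is PSPACE-complete. This holds for any number of agents, with no assumption on what they observe. Correlated noise is also allowed if, of any two agents, one can signal to the other, possibly indirectly. Without such a condition the problem is undecidable. For two agents and two states that never change, no algorithm distinguishes a value of at least $1-\varepsilon$ from a value of at most $1/2+\varepsilon$.

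**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed AI—*Multiagent systems*

**General Terms:** Theory, Algorithms

**Keywords:** determinism, sensor noise, signalling, decidability

## 1. INTRODUCTION

Planning for a team under partial observability is NEXP-complete over a finite horizon [3]. Over an infinite undiscounted horizon, the value cannot be approximated even for one agent [15], and almost-sure reachability is undecidable for two [12]. The classical decidable cases of distributed synthesis concern qualitative objectives and require the agents to be ordered by their information [11, 17].

Determinism is a natural way around these barriers. Littman [14] and Bonet [5] studied POMDPs with deterministic transitions and observations, and You et al. [21] gave an equilibrium-seeking solver for the decentralized version. Besse and Chaib-draa [4] kept the transitions deterministic but let the sensors be noisy. For one agent, Fijalkow et al. [10] recently proved that reachability values can be approximated in a class containing these *quasi-deterministic* models.

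For teams, Besse and Chaib-draa proposed a two-phase scheme: observe until the state is nearly certain, then act as if it were known. They argued that it brings discounted planning into PSPACE. Their analysis treats the transition matrices as permutations, and it assumes that every agent's own sensor identifies the whole state. As they point out, the second assumption is hard to meet in a team. Without it, agents may have to signal through their actions, and they may remain differently informed forever.

We ask whether determinism still makes planning possible in that situation. For the long-run average reward and recoverable dynamics, the answer depends on the noise.

- **Independent noise** and, more generally, *screened* noise admit an exact solution. A two-phase scheme is $\varepsilon$-optimal with a first phase of $O(\log(1/\varepsilon))$ steps, the constant depending on the model. Each agent learns a *type*, which may be much coarser than the state. The threshold problem is PSPACE-complete (Theorems 1 and 4).
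- **Unrestricted correlated noise** makes approximation undecidable, even for two agents and a state that never changes (Theorem 6).

We know of no earlier exact algorithm for a long-run team value that allows noisy private sensors and an arbitrary pattern of who observes what.

Section 2 gives examples and Section 3 defines the model. Section 4 characterizes the value. Section 5 proves the complexity results, and Section 6 discusses their scope.

## 2. EXAMPLES

**Team diagnosis.** Several laboratories test a system whose condition never changes. Each chooses its own tests and sees only its own results. Their recommendations must suit the condition and agree with one another.

**Robot cell.** Several arms work in a cell whose layout is fixed but unknown, and a homing routine restores the starting configuration. One arm may see the movements of another through a noisy camera. Those movements then form a communication channel.

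**Fault detection.** Operators at separate terminals drive a deterministic machine that has an unknown permanent fault and a reset sequence. The fault may determine which terminals affect which others.

All three have recoverable dynamics, as defined below.

## 3. MODEL AND VARIANTS

**DEFINITION 1.** *A* QDET-DEC-POMDP *has agents $1,\dots,n$, a finite state set $S$, and finite sets $A=\prod_i A_i$ and $\Omega=\prod_i\Omega_i$ of joint actions and observations. The initial state has law $b^0$, with support $S_0$. When $a\in A$ is played in state $s$:*

- *the team earns an unobserved reward $R(s,a)\in[0,1]$;*
- *the state moves deterministically to $s\cdot a$;*
- *a joint observation $z$ is drawn from $O(\cdot\mid a,s\cdot a)$, and agent $i$ receives $z_i$.*

All data are explicit rational tables. We do not impose the condition of [4] that some observation has probability $\theta>1/2$, but both hardness results hold under it.

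A *word* is a finite sequence of joint actions, and $s\cdot w$ is the state reached by playing $w$ from $s$.

**DEFINITION 2.** *The model is* recoverable *if there are a set $X\supseteq S_0$ and a word $r$ such that, for every word $w$, the map $s\mapsto s\cdot wr$ permutes $X$.*

For permutation dynamics, take $X=S$ and $r$ empty. For a system with a fixed hidden parameter that starts in a reset state, take the reset states and the reset word.

Moreover, *every* deterministic system becomes recoverable after a suitable open-loop prefix. Choose $r$ minimizing $|S\cdot r|$ and put $X=S\cdot r$. Then $X\cdot wr\subseteq X$, with equality by minimality.

Throughout, $D=|S|!$. In a recoverable model, $(wr)^D$ fixes every state of $X$.

### Optimality Criteria and Variants

A policy maps each agent's observation history to an action. Its *gain* is the lower limit, as $T\to\infty$, of its expected average reward over $T$ steps. The *value* $G$ is the supremum of the gains. We write $V_T$ for the optimal $T$-step total reward and $V_\gamma$ for the optimal discounted reward.

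For a set $J$ of agents and a nonempty word $w$, let $O_J^s(w)$ be the law of $z_J$ at the last step when $w$ is played from $s$. The function $O_J^s$ is the *table* of $J$ at $s$.

Agent $j$ *influences* $J$ at $s$ if this table separates two words of equal length that differ only in the actions of $j$. The set $J$ is *closed* at $s$ if no outside agent influences it. Changing one agent's actions at a time shows that $O_J^s(w)$ then depends only on the actions of $J$.

An agent that influences $J$ belongs to every closed superset of $J$. Hence, starting from $\{i\}$ and adding influencing agents one at a time produces the least closed set containing $i$.

**DEFINITION 3.** *This least closed set is the* hearing set *$H_i(s)$. The* type *of agent $i$ at $s$ is*
$$\operatorname{type}_i(s)=\bigl(H_i(s),\,O^s_{H_i(s)}\bigr).$$

The table of a set determines which of its subsets are closed. So two states have the same type for $i$ as soon as their tables on $H_i(s)$ coincide.

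If $j\in H_i(s)$, then $H_j(s)\subseteq H_i(s)$. Agents with the same hearing set form a *group*. If the group $C$ has hearing set $H_C$, then $H_C\setminus C$ is a union of groups with strictly smaller hearing sets.

**DEFINITION 4.** *The noise is* screened *if, for every $s\in S_0$ and every nonempty word $w$ played from $s$, the last joint observation satisfies*
$$\Pr(z)=\prod_{\text{groups }C\text{ at }s}\Pr\bigl(z_C\mid z_{H_C\setminus C}\bigr).\tag{1}$$

Conditional laws given null events are taken to be uniform. Two variants satisfy (1).

- **Independent models**, in which $O(z\mid a,s')=\prod_iO_i(z_i\mid a,s')$. The hearing sets are arbitrary.
- **Nested models**, in which the hearing sets at each $s\in S_0$ form a chain. The noise is arbitrary, since (1) is then the chain rule.

## 4. THEORETICAL ANALYSIS

We combine Littman's tracking of each possible initial state [14] with the prescriptions of Nayyar et al. [16].

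**DEFINITION 5.** *The vertices of the* type graph *are the maps $\sigma:S_0\to S$. A* prescription *assigns an action to each type of each agent, and thus a joint action $a(s)$ to each $s\in S_0$. It gives an edge from $\sigma$ to the map $s\mapsto\sigma(s)\cdot a(s)$, of weight*
$$\sum_{s\in S_0}b^0(s)\,R(\sigma(s),a(s)).$$
*Let $g$ be the largest mean weight of a cycle reachable from the identity map.*

**THEOREM 1.** *In a recoverable* QDET-DEC-POMDP *with screened noise:*

1. *$G=g$, and some policy has gain $g$.*
2. *$gT-O(\log T)\le V_T\le gT+|S|^{|S|}$, and $(1-\gamma)V_\gamma\to g$ as $\gamma\to1$.*
3. *For $0<\varepsilon<1/2$, some policy of gain at least $g-\varepsilon$ ignores all observations after the first $O(\log(1/\varepsilon))$ steps.*

*The implied constants depend on the model.*

Thus the sensors affect the value only through equalities between their laws. The proof shows that an agent can use nothing beyond its type, and that it can learn its type.

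### 4.1 An upper bound

**LEMMA 2.** *With screened noise, $V_T\le gT+|S|^{|S|}$.*

PROOF. Fix a policy. As in standard derandomization arguments (see [6]), we draw all randomness in advance. Take an independent uniform seed $\xi_{t,C}\in[0,1]$ for each time $t$ and each set $C$ of agents.

Generate the runs from all $s\in S_0$ with these same seeds. At time $t$ of the run from $s$, process the groups at $s$ in order of increasing $|H_C|$. Obtain $z_C$ by applying to $\xi_{t,C}$ the quantile function of its conditional law given $z_{H_C\setminus C}$. By (1), each run has the correct law.

Suppose that $\operatorname{type}_i(s)=\operatorname{type}_i(s')$, with hearing set $H$. The groups inside $H$ and their hearing sets are the same at $s$ and $s'$. We claim that the agents of $H$ have identical histories in the two runs.

If this holds before time $t$, the words $w,w'$ played up to time $t$ agree on $H$. Since $H$ is closed and the tables coincide,
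$$O_H^s(w)=O_H^s(w')=O_H^{s'}(w').$$
This law determines every conditional law used for a group inside $H$. Both runs therefore produce the same $z_H$, which proves the claim.

For fixed seeds, each agent's action at time $t$ thus depends only on its type. The runs together trace a walk from the identity in the type graph, whose weight is their $b^0$-average reward. The walk splits into reachable cycles and a simple path, so its weight is at most $gT+|S|^{|S|}$. Averaging over the seeds finishes the proof. □

### 4.2 Learning the types

The agents do not know which channels exist, since this depends on the state. A signal may also be visible only in the joint observations of several agents. The following protocol handles both difficulties.

**LEMMA 3.** *In a recoverable model there is $c>0$ with the following property. For every $k\ge1$, some policy of fixed length $O(k)$ surely returns to the initial state and lets all agents name their types, with error probability $O(e^{-ck})$.*

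PROOF. A *trial* of $w$ consists of playing $(wr)^D$. From $s\in S_0$, it returns to $s$. Its observation at step $|w|$ gives every set $J$ a fresh sample of $O^s_J(w)$.

*Sending a bit.* For each agent $j$, fix a finite list of pairs $(w^0,w^1)$ of words that differ only in the actions of $j$. Include a separating pair for every $(s,J)$ such that $j$ influences $J$ at $s$.

When $j$ sends a bit $\beta$, the team runs $m$ trials of $w^\beta$ for each listed pair. The other agents can play their parts without knowing $\beta$. Choose the constant $m$ so that, whenever $j$ influences $J$ at $s$, the observations of $J$ determine $\beta$ with error at most $1/20$. The decoding rule need only depend on $O_J^s$: apply a likelihood test to the first listed pair that this table separates.

*Sending a message.* Pad the message to at least $k$ bits. Encode it with a binary code of constant rate and relative distance greater than $1/5$, which exists by the Gilbert–Varshamov bound. Given the message, the bit errors are independent. By Hoeffding's inequality, decoding fails with probability $e^{-\Omega(k)}$.

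*The protocol.* Fix a finite list of words that separates $O_J^s$ from $O_J^{s'}$ whenever these tables differ. In round $0$, run $k$ trials of each word. In each round $1,\dots,n-1$, the agents take turns sending their complete observation histories from the earlier rounds. Each round multiplies the length by at most a constant, so the total length is $O(k)$.

*Separating two types.* Let $\operatorname{type}_i(s)\ne\operatorname{type}_i(s')$. Construct $H_i(s)$ through sets $J_0=\{i\}$ and $J_{d+1}=J_d\cup\{j_d\}$, where $j_d$ influences $J_d$ at $s$. Let $h\le n-1$ be the first index at which the tables of $J_h$ at $s$ and $s'$ differ. It exists because the types differ.

For $d<h$, the tables of $J_d$ coincide, so one decoder for the messages of $j_d$ works at both states. It turns the histories of $J_d$ through round $n-1-d$ into those of $J_{d+1}$ through round $n-2-d$.

Agent $i$ applies these decoders in order, starting from its own history. At either state it recovers the round-$0$ observations of $J_h$, except with probability $O(e^{-\Omega(k)})$. Those observations distinguish $s$ from $s'$ with exponentially small error.

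Fix one such test for each unordered pair of states of different types. The agent names the type of a state that wins all its tests, or an arbitrary type if there is none. It is correct whenever the true state wins all its tests. A union bound completes the proof. □

PROOF OF THEOREM 1. Lemma 2 gives the upper bounds. Fix a path in the type graph from the identity to a cycle of mean $g$.

Let $\pi_k$ run the protocol of Lemma 3, then follow this path and repeat the cycle forever. Each agent plays the actions prescribed for the type it named. For every $T$, the expected total reward is at least
$$gT-O(k)-O(Te^{-ck}).\tag{2}$$
Taking $k$ proportional to $\log T$ gives the lower bound on $V_T$. Taking it proportional to $\log(1/\varepsilon)$ gives part 3 and $G=g$. Abel summation of (2) and of Lemma 2 gives the discounted limit.

To attain $g$, use epochs $k=1,2,\dots$. Epoch $k$ follows $\pi_k$ until the cycle has been traversed $k^2D$ times. Whatever types were named, the word played after the protocol has the form $pq^{k^2D}$, where $p$ and $q$ have fixed lengths.

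The $D$-th power of any map on $S$ is idempotent, so this word acts as $pq^D$. The agents now play $r(pq^Dr)^{D-1}$, of which each knows its own part. This restores the initial state in a constant number of steps.

Epoch $k$ has length $\Theta(k^2)$, and its expected reward falls short of $g$ times its length by $O(k)$. The gain is therefore $g$. □

## 5. COMPLEXITY ANALYSIS

### 5.1 Screened noise

**THEOREM 4.** *For recoverable* QDET-DEC-POMDPs *with screened noise, deciding whether some policy has gain at least a given rational is* PSPACE*-complete. The number of agents may be part of the input. Hardness holds for one agent, one observation and permutation dynamics.*

PROOF. Testing influence and testing equality of tables are reachability problems on $S\times S$. Hence the hearing sets and the partitions of $S_0$ into types can be computed in polynomial time.

Vertices and prescriptions of the type graph have polynomial size. Guess, edge by edge, a path from the identity followed by a cycle, each of length at most $|S|^{|S|}$. Keep the cycle's length and total weight in binary, and compare its mean with the threshold. Theorem 1 and Savitch's theorem give membership.

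For hardness, take a Boolean circuit $\Phi:\{0,1\}^m\to\{0,1\}^m$ and ask whether $\Phi^{2^m-1}(0)$ has first bit $1$. This is PSPACE-hard, since $\Phi$ can be the successor map of a polynomial-space machine. Consider the following loop, with an $m$-bit counter $t$ and initial values $(x,t)=(0,0)$:

> If $t<2^m-1$, set $(x,t):=(\Phi(x),t+1)$. Otherwise assert $x_1=1$ and set $(x,t):=(0,0)$.

On a yes-instance the loop runs forever from $(0,0)$. On a no-instance it fails from every valuation. Write its body as a polynomial-size straight-line program with binary Boolean assignments and one assertion. Treat the program counter as one more variable.

The states of the model are the pairs (variable, value), and $b^0$ is uniform on the pairs of the initial valuation. An action claims a value of the program counter, together with values for the variables on that line. An asserted variable may only be claimed to be $1$.

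For the program counter and for the assigned variable, the action swaps the claimed value with the resulting new value. It fixes all other states, so it is a permutation. The reward is $0$ if the state contradicts a claim, and $1$ otherwise.

There is a single type, and the reachable vertices of the type graph are valuations. An edge has weight $1$ exactly when it correctly executes a line. Thus $g=1$ exactly on yes-instances. □

**COROLLARY 5.** *For these models, $G$ is computable in polynomial time if $|S_0|$ is bounded. The same holds if every agent is enough-observable as in [4], so that distinct states have distinct most likely observations.*

PROOF. In the first case the type graph has polynomial size, and Karp's algorithm [13] applies. In the second, no action merges two states of $X$, so every type determines the initial state. Then $g$ is the $b^0$-average of the best cycle means reachable from the individual states. □

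### 5.2 Correlated noise

Theorem 1 can fail without screening. Let two agents see uniform bits that are equal in one fixed state and opposite in another, equally likely one. Reward equal actions in the first state and unequal actions in the second. Each agent has one type, so $g=1/2$. Yet playing the observed bits has gain $1$.

No other computable formula can replace $g$.

**THEOREM 6.** *Fix an integer $B\ge2$ and a rational $0<\varepsilon<1/4$. Consider two-agent models with $B$ equally likely states that never change, in which each agent's observation is uniform for every state and joint action. No algorithm distinguishes those with $G\ge1-\varepsilon$ from those with $G\le1/B+\varepsilon$.*

The factor $B$ is optimal. Always playing the best joint action for one well-chosen state earns at least $G/B$.

We reduce from probabilistic automata. Such an automaton has states $Q$, an initial state $q_0$, accepting states $F$, and a rational stochastic matrix $M_\ell$ for each letter $\ell$. Let $\mathrm{val}$ be the supremum of its acceptance probabilities over all words. For every fixed $0<\varepsilon'<1/2$, no algorithm distinguishes $\mathrm{val}\ge1-\varepsilon'$ from $\mathrm{val}\le\varepsilon'$ ([8]; see also [15, 19]).

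The world has no memory, so the agents will carry the automaton's state themselves, split into two shares. They must be unable to alter it to their advantage. This idea comes from non-malleable codes [9], and the next lemma is close to the random constructions in [7]. The additional difficulty is that the agents collect arbitrarily many shares, each depending on their earlier actions.

Write $[N]=\{1,\dots,N\}$ and $K=\lfloor N^{1/5}\rfloor$.

**LEMMA 7.** *Fix $L\ge3$. For every sufficiently large multiple $N$ of $L$, there is a colouring $\chi:[N]^2\to\mathbb Z_L$ with the following properties for all colours $c,c'$. Here $\mu_c$ is the uniform law on $\chi^{-1}(c)$.*

- **(C1)** *Each colour occurs $N/L$ times in each row and column.*
- **(C2)** *The matrix $W_c(x,y)=\mathbf 1[\chi(x,y)=c]-1/L$ has operator norm at most $8\sqrt N$.*
- **(C3)** *For $u\ne x$, at most $2N/L^2$ values $v$ satisfy $\chi(u,v)=c$ and $\chi(x,v)=c'$. The same holds with rows and columns exchanged.*
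- **(C4)** *Let $\phi,\phi'$ be partial maps on $[N]$ that are at most $K$-to-one. For $(u,v)\sim\mu_c$, the probability that both are defined, $\phi(u)\ne u$, and $\chi(\phi(u),\phi'(v))=c'$ is at most $2/L$.*

The proof is in Appendix A. Put $\lambda=8L/\sqrt N$. The law $\mu_c$ has uniform marginals and density $1+LW_c$ relative to the uniform law. So (C2) gives, for vector-valued functions $a,a'$,
$$\bigl|\mathbb E\langle a(u),a'(v)\rangle-\langle\mathbb Ea,\mathbb Ea'\rangle\bigr|\le\lambda\sqrt{\mathbb E|a|^2\,\mathbb E|a'|^2}.\tag{3}$$

**The model.** Let $S=[B]$ and $L>B|Q|$. Identify the pairs $(q,s)\in Q\times S$ with distinct nonzero colours. In state $s$, a pair $(x,y)$ is *valid* if $\chi(x,y)\in Q\times\{s\}$.

Agent 1 plays $(\ell,x)$, where $\ell$ is a letter or the symbol *start*, and $x\in[N]$. Agent 2 plays $y\in[N]$. The reward is $1$ if $\chi(x,y)\in F\times\{s\}$, and $0$ otherwise. The sensor draws a colour $c$ as follows.

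- If $\ell$ is *start*, then $c=(q_0,s)$.
- If $\ell$ is a letter and $\chi(x,y)=(q,s)$, then $c=(q',s)$ with $q'\sim M_\ell(q,\cdot)$.
- Otherwise $c=0$.

It then draws $(u,v)\sim\mu_c$, and shows $u$ to agent 1 and $v$ to agent 2.

**Basic facts.** Fix a policy and a step $T$. Let $U=(u_1,\dots,u_{T-1})$ and $V=(v_1,\dots,v_{T-1})$ be the observations, and let $c_t$ be the colour drawn at step $t$. The actions $(\ell_t,x_t)$ and $y_t$ are functions of $u_{<t}$ and $v_{<t}$ respectively. Write $\Pr_s$ for the law in state $s$.

Given the joint past and $c_t$, each of $u_t,v_t$ is uniform. This has three consequences.

- **(F1)** Each of $U,V$ is an i.i.d. uniform sequence in every state. The Doob martingale of a function of one sequence is also a martingale for the joint history.
- **(F2)** Given $U$ and $v_{<t}$, the colour $c_t$ has the law specified by the model. Given $c_t$ as well, $v_t$ is uniform on $\{v:\chi(u_t,v)=c_t\}$. The symmetric statement also holds.
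- **(F3)** Inequality (3) holds for functions $a(U),a'(V)$ under each $\Pr_s$.

For (F3), write the covariance as the sum of the expected inner products of simultaneous martingale increments. Apply (3) to each, given the joint past and $c_t$, and use Cauchy–Schwarz. This is an instance of the known tensorization of maximal correlation [1, 2, 20].

The main estimate says that, unless agent 1 copies a particular observation, the correlation is of almost no use for producing a chosen colour.

**LEMMA 8.** *Let $f(U)$ and $f'(V)$ be partial functions into $[N]$, with $\Pr[f=u_t]\le\delta$ for every $t$. For every state $s$ and colour $c$,*
$$\Pr_s[\chi(f,f')=c]\le\sum_{\chi(x,y)=c}\Pr[f=x]\Pr[f'=y]+\delta+\frac2{\sqrt L}+\eta,$$
*where $\eta=3\lambda+128L\sqrt{2K/N}+16L/\sqrt K$.*

The proof is in Appendix B. The error $\eta$ does not depend on $T$, and it tends to $0$ as $N\to\infty$.

PROOF OF THEOREM 6. The agents can play *start* and then the letters of any word, each time submitting their latest observations. Afterwards they submit the final pair forever. Hence $G\ge\mathrm{val}$.

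We now bound the expected reward of an arbitrary policy at step $T$. Let $1/N\le\delta<1$.

*A tree of frequently copied observations.* We build an ordered tree in which each node $\nu$ has a time $t(\nu)$. The root has time $T$. Agent 1 *walks* from $\nu$ to the first child $\nu'$ with $x_{t(\nu)}=u_{t(\nu')}$, and stops if there is none.

The children of $\nu$ are chosen greedily. Append a child of time $t<t(\nu)$ whenever the following event has probability greater than $\delta$: the walk reaches $\nu$, takes none of the existing children, and $x_{t(\nu)}=u_t$.

By (F1), the tree does not depend on $s$. It is finite. Its leaves are reached on disjoint events of probability greater than $\delta$, so there are at most $1/\delta$ of them.

Let $\alpha(U)$ be the node where the walk stops. For all $\nu$ and $t$,
$$\Pr[\alpha=\nu,\ x_{t(\nu)}=u_t]\le\delta.\tag{4}$$
For $t<t(\nu)$ this follows from the construction. For $t\ge t(\nu)$ the probability is at most $1/N$.

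Agent 2 walks in the same tree, using $y$ and $v$, and stops at $\beta(V)$. Let $\nu$ be the last common node of the two walks. Let $T=t_0>\dots>t_k$ be the times on the path to $\nu$. For $h<k$, the pair submitted at $t_h$ is the pair observed at $t_{h+1}$.

A valid observed pair can only result from *start* or from a valid submitted pair. So a reward at step $T$ implies one of three cases.

*Case 1: some $\ell_{t_h}$ with $1\le h\le k$ is start.* Take the least such $h$. Given $U$, this index and the word $\ell_{t_{h-1}}\cdots\ell_{t_1}$ are fixed by the walk of agent 1.

For $1\le d\le h$, let $P_d(q)$ be the probability, given $U$, that $c_{t_d}=(q,s)$ and that $y_{t_e}=v_{t_{e+1}}$ for all $d\le e<h$. Then $P_h$ is the point mass at $q_0$. By (F2), $P_d\le P_{d+1}M_{\ell_{t_d}}$ coordinatewise. A reward requires $c_{t_1}\in F\times\{s\}$, so this case contributes at most $\mathrm{val}$.

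*Case 2: $(x_{t_k},y_{t_k})$ is valid, and some walk continues past $\nu$.* Consider the first child of $\nu$ whose equality holds for either agent. It holds for exactly one of them, say agent 2.

Extend the path through this child to a leaf, with further times $t_{k+1},t_{k+2},\dots$. Then $k$ is the first index on this path with $x_{t_k}\ne u_{t_{k+1}}$, and $(x_{t_k},v_{t_{k+1}})$ is valid.

For a fixed leaf, that first index is determined by $U$. By (F2) and (C3), the pair is valid with conditional probability at most $2|Q|/L$. Summing over the leaves and the two agents bounds this case by $4|Q|/(\delta L)$.

*Case 3: $(x_{t_k},y_{t_k})$ is valid and $\alpha=\beta=\nu$.* Call a node $\nu$ *heavy* if $\Pr[\alpha=\nu]>\sqrt\delta$. Apply (F3) to the indicator vectors of $\alpha$ and $\beta$, restricted to the other nodes. The probability of stopping together at such a node is at most $\sqrt\delta+\lambda$.

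There are at most $1/\sqrt\delta$ heavy nodes. For each one, let $f=x_{t(\nu)}$ on $\{\alpha=\nu\}$ and $f'=y_{t(\nu)}$ on $\{\beta=\nu\}$, both undefined elsewhere. By (4), Lemma 8 applies to each colour $(q,s)$.

The laws of $f$ and $f'$ do not depend on $s$, and different states have disjoint sets of valid colours. The first terms in Lemma 8, summed over $q$, $s$ and $\nu$, therefore total at most $\sum_\nu\Pr[\alpha=\nu]\le1$. After averaging over $s$, they contribute at most $1/B$.

Altogether, the expected reward at every step is at most
$$\mathrm{val}+\frac1B+\frac{4|Q|}{\delta L}+\sqrt\delta+\lambda+\frac{|Q|}{\sqrt\delta}\Bigl(\delta+\frac2{\sqrt L}+\eta\Bigr).$$
Choose $\delta$, then $L$, then a lower bound on $N$, so that the last four terms total at most $\varepsilon/2$. Properties (C1)–(C4) are decidable, so exhaustive search finds a suitable $N$ and $\chi$. The resulting model satisfies
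$$\mathrm{val}\le G\le\mathrm{val}+1/B+\varepsilon/2.$$
The automaton problem with $\varepsilon'=\varepsilon/2$ thus reduces to ours. □

To meet the condition of [4] for any rational $\theta<1$, show both agents a blank with probability $\theta$ at each step. The upper bound holds after conditioning on the blank times. The lower bound holds because the agents can repeat a step until it is not blank. The observation law is then within $1-\theta$, in total variation, of an independent one.

The two theorems together classify the signalling patterns. A model has *hearing order* $\preceq$ if $H_i(s)=\{j:j\preceq i\}$ for every $i$ and every $s\in S_0$.

**COROLLARY 9.** *Fix a preorder $\preceq$ on the agents, and consider recoverable models with this hearing order and unrestricted noise. If $\preceq$ is total, the threshold problem is in* PSPACE*. Otherwise $G$ cannot be approximated within any additive constant below $1/2$.*

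PROOF. A total order makes the model nested, so Theorem 4 applies.

Otherwise, give the two roles of Theorem 6 to incomparable agents, say $1$ and $2$. Add one bit to every agent's action, and let each $i$ observe the bits of all $j\preceq i$. The hearing order is then $\preceq$.

The actions of the agents $j\preceq1$ are functions of $U$, and those of the agents $j\preceq2$ are functions of $V$. The value is therefore unchanged. Take $B$ large and $\varepsilon$ small. □

## 6. DISCUSSION

First, the results concern the long-run average reward and the limit $\gamma\to1$. They neither use nor establish the complexity statement of [4] for a fixed discount factor.

Second, the learning phase is logarithmic in $1/\varepsilon$, but its constant can be very large. It includes the factor $|S|!$ and depends on how close distinct observation laws are. The algorithm of Theorem 4 never simulates this phase.

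Third, recoverability excludes irreversible mistakes, such as an avoidable fatal state. The upper bound of Lemma 2 remains valid for such models, but learning the types may then have a lasting cost.

Last, the results make the role of communication precise. With recoverable dynamics, an arbitrarily weak one-way channel between two agents makes the value exactly computable, whatever the noise. In the long run, undecidability in these models requires correlated noise together with two agents neither of whom hears the other.

## 7. CONCLUSION AND FUTURE WORK

For recoverable quasi-deterministic teams with screened noise, long-run planning reduces to learning types and following a best cycle. The threshold problem is PSPACE-complete without any observability assumption. With unrestricted correlation, even diagnosing a fixed binary state is undecidable.

The sensors in Theorem 6 give probability zero to some joint observations. We do not know whether the theorem survives when every joint observation has positive probability.

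## APPENDIX A

PROOF OF LEMMA 7. Identify $[N]$ with $[N/L]\times\mathbb Z_L$. For each block $(i,j)$, choose independent uniform permutations $\pi_{ij},\pi'_{ij}$ of $\mathbb Z_L$, and set
$$\chi\bigl((i,a),(j,b)\bigr)=\pi_{ij}(a)+\pi'_{ij}(b).$$
Every block is a Latin square, which gives (C1). We show that the other properties hold with probability tending to $1$.

*(C2).* The blocks of $W_c$ are independent, centred, and of norm at most $1$. For unit vectors $\xi,\zeta$, Hoeffding's inequality gives
$$\Pr[\langle\xi,W_c\zeta\rangle>4\sqrt N]\le e^{-8N}.$$
The unit sphere has a $1/4$-net of size at most $9^N$, and $\|W_c\|$ is at most twice the maximum over pairs from this net. A union bound proves (C2).

For the remaining properties, observe that $x\ne u$ implies
$$\Pr[\chi(u,v)=c,\ \chi(x,y)=c']\le\frac1{L(L-1)}\le\frac3{2L^2}.\tag{5}$$
Indeed, cells in different blocks have independent uniform colours. Within one block, given $\pi'_{ij}$, the event prescribes two values of $\pi_{ij}$.

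*(C3).* The count is a sum of $N/L$ independent indicators, one for each block column. By (5), its mean is at most $3N/(2L^2)$. It exceeds $2N/L^2$ with probability $e^{-\Omega_L(N)}$, which permits a union bound. Columns are symmetric.

*(C4).* Fix $\phi,\phi',c,c'$, and count the pairs $(u,v)$ of colour $c$ in the stated event. By (5), the mean count is at most $3N^2/(2L^2)$. Changing one block changes the count by at most $L^2(1+K^2)$.

By McDiarmid's inequality, the count exceeds $2N^2/L^2$ with probability at most
$$e^{-\Omega_L(N^2/K^4)}=e^{-\Omega_L(N^{6/5})}.$$
There are at most $L^2(N+1)^{2N}$ choices of $\phi,\phi',c,c'$, so a union bound applies. Dividing by $|\chi^{-1}(c)|=N^2/L$ gives (C4). □

## APPENDIX B

PROOF OF LEMMA 8. Work under $\Pr_s$, and write $W=W_c$. Define
$$p_t(x)=\Pr[f=x\mid u_{\le t}],\qquad p'_t(y)=\Pr[f'=y\mid v_{\le t}].$$
By (F1), these are martingales for the joint history. Let $d_t$ and $d'_t$ be their increments.

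For sequences of vectors $a_t(u_{\le t})$ and $a'_t(v_{\le t})$, put $\|a\|^2=\sum_t\mathbb E|a_t|^2$ and
$$\Gamma(a,a')=\sum_t\mathbb E\bigl\langle a_t-\mathbb E[a_t\mid u_{<t}],\ W\bigl(a'_t-\mathbb E[a'_t\mid v_{<t}]\bigr)\bigr\rangle.$$
Applying (3) given the joint past and $c_t$, and then Cauchy–Schwarz, yields
$$|\Gamma(a,a')|\le\lambda\|W\|\,\|a\|\,\|a'\|\le64L\,\|a\|\,\|a'\|.\tag{6}$$

The difference
$$\Pr_s[\chi(f,f')=c]-\sum_{\chi(x,y)=c}p_0(x)p'_0(y)$$
equals $\Gamma(d,d')$ plus $1/L$ times the covariance of the events that $f$ and $f'$ are defined. By (F3), it is at most $\Gamma(d,d')+\lambda$.

*Splitting the increments.* Let $\kappa=K/N$. Let $\rho_x$ be the first time $t\ge0$ with $p_t(x)\ge\kappa$, or $\infty$ if there is none. Write $d=l+j+o$, where $d_t(x)$ is assigned to $l$, $j$ or $o$ according as $t<\rho_x$, $t=\rho_x$ or $t>\rho_x$. Define $\rho'_y,l',j',o'$ in the same way.

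Each part has norm at most $\|d\|\le1$. Also $0\le j_t\le p_t$, so $|j_t|_1\le1$. By optional stopping,
$$\sum_t\mathbb E|j_t|_1\le1,\qquad\sum_x\Pr[\rho_x<\infty]\le1/\kappa.\tag{7}$$
The primed quantities satisfy the same bounds. We estimate the five terms of
$$\Gamma(d,d')=\Gamma(l,d')+\Gamma(j,l')+\Gamma(o,d')+\Gamma(j,o')+\Gamma(j,j').$$

*Before the threshold.* Let $\psi(z)=z^2$ on $[0,\kappa]$, continued linearly with slope $2\kappa$. The quantity
$$\psi(p_t(x))-\psi(p_{t-1}(x))-\psi'(p_{t-1}(x))\,d_t(x)$$
is nonnegative by convexity, and it equals $d_t(x)^2$ when $t<\rho_x$. Take expectations, sum over $t$ and $x$, and use $0\le\psi(z)\le2\kappa z$. This gives $\|l\|^2\le2\kappa$, and likewise for $l'$. By (6), the first two terms total at most $128L\sqrt{2\kappa}$.

*After the threshold.* The vector $o_t$ is supported on $\{x:\rho_x<t\}$, a set determined by the past. Applying (3) on these coordinates alone gives
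$$|\Gamma(o,d')|\le\lambda\Bigl(\sum_{x,t}\mathbb E\bigl[\mathbf 1_{\rho_x<t}\,(Wd'_t)(x)^2\bigr]\Bigr)^{1/2}.$$
For each $x$, the process $(Wp'_t)(x)$ is a martingale in $[-1,1]$. The sum over $t$ is therefore at most $\Pr[\rho_x<\infty]$. By (7), $|\Gamma(o,d')|\le\lambda/\sqrt\kappa$.

In the same way, using $(W^{\top}j_t)(y)^2\le|j_t|_1$,
$$|\Gamma(j,o')|\le\lambda\Bigl(\sum_{y,t}\mathbb E\bigl[\mathbf 1_{\rho'_y<t}\,|j_t|_1\bigr]\Bigr)^{1/2}.$$
Here $\mathbb E[\mathbf 1_{\rho'_y<t}\,j_t(x)]\le\Pr[\rho'_y<t=\rho_x,\ f=x]$. Summing over $x$ and $t$ gives at most $\Pr[\rho'_y<\infty]$. So this term is also at most $\lambda/\sqrt\kappa$, and the two together are at most $16L/\sqrt K$.

*Simultaneous crossings.* Condition on the joint past and $c_t$. Let $m_t$ and $m'_t$ be the conditional means of $|j_t|_1$ and $|j'_t|_1$. Let $Z_t$ be the conditional mean of
$$\sum_{x\ne u_t}\sum_y j_t(x)\,j'_t(y)\,\mathbf 1[\chi(x,y)=c].$$
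The vectors are nonnegative, and $-1/L\le W(x,y)\le\mathbf 1[\chi(x,y)=c]$. Hence
$$\Gamma(j,j')\le\sum_t\mathbb E\Bigl[Z_t+\frac{m_tm'_t}{L}\Bigr]+\sum_t\mathbb E\bigl[j_t(u_t)\,|j'_t|_1\bigr].\tag{8}$$

View $j_t(x)$ as a matrix indexed by $(u_t,x)$. Its row sums are at most $1$. A nonzero column has sum at most $Np_{t-1}(x)<K$. By integrality of bipartite flows, the matrix is a convex combination of matrices of partial maps that are at most $K$-to-one. The same holds for $j'_t$, so (C4) gives $Z_t\le2/L$.

On the other hand, (3) gives $Z_t\le m_tm'_t+\lambda\sqrt{m_tm'_t}$. Combining the two bounds,
$$Z_t\le\bigl(\sqrt{2/L}+\lambda\bigr)\sqrt{m_tm'_t}.$$
By (7) and Cauchy–Schwarz, $\sum_t\mathbb E\sqrt{m_tm'_t}\le1$. The first sum in (8) is therefore at most
$$\sqrt{2/L}+1/L+\lambda\le2/\sqrt L+\lambda.$$

For the second sum, apply (F3) to the vectors $(j_t(u_t))_t$ and $(|j'_t|_1)_t$. Each has mean squared norm at most $1$. Moreover,
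$$\mathbb E\,j_t(u_t)\le\mathbb E\,p_t(u_t)=\Pr[f=u_t]\le\delta.$$
By (7), the second sum is at most $\delta+\lambda$.

Adding all the bounds gives $\delta+2/\sqrt L+\eta$. □
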